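# ONE COMPARISON SUFFICES: A SHORT CONVERGENCE PROOF FOR CERTIFIED MULTI-OBJECTIVE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified Robust MGDA (CR-MGDA) is a recent method for multi-objective optimization with Byzantine clients. In each round it executes a proposed direction, executes a recovered direction, or pauses, and the existing proof of its non-convex convergence theorem needs a different estimate for each outcome. We give a short, self-contained proof with one estimate. The key observation is that the executed step, including the zero step of a pause, always scores at least as well as the proposal in the objective of the recovery problem. The resulting bound is stronger than the original: its constants do not depend on the recovery parameter, and it holds for step sizes up to twice as large. The same comparison proves the expected convergence theorem for stochastic reports, also with smaller constants.

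## 1 INTRODUCTION

A server that trains one model for several tasks needs a direction along which all task losses decrease. The multiple-gradient descent algorithm (MGDA) obtains one from the shortest vector in the convex hull of the task gradients (Fliege & Svaiter, 2000; Désidéri, 2012). The length $\Psi(x)$ of this vector measures the failure of Pareto stationarity at $x$. If some clients are Byzantine, the server knows each gradient only up to an error $r$, even after robust aggregation.

Anonymous (2026) introduced CR-MGDA for this setting. The method computes an MGDA proposal with regularization $\gamma$ and tests it against the error bounds. If the test fails, it solves a recovery problem with penalty $\kappa\in(0,1/2]$. If recovery also fails, it pauses. For $L$-smooth objectives with initial gap $\Delta_0$ and step size $\eta\le\kappa/L$, the main theorem of that paper (its Theorem 4.1) states that

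$$\frac1T\sum_{t=0}^{T-1}\Psi(x^t)^2\le\frac{4\Delta_0}{\eta\kappa T}+\Big(\frac4\kappa+2\Big)r^2+\frac{\gamma}{2\kappa}.\tag{1}$$

The original proof measures progress by the length of the executed direction. It derives one descent estimate for proposals and another for recovered directions. A pause has length zero, so it needs a separate stationarity certificate, which is proved by contradiction from an auxiliary minimum-norm problem. A further inequality in $\kappa$ reconciles the resulting constants.

We measure progress by the recovery objective $\Phi$ instead. If $p$ is the proposal and $d$ is the executed direction, with $d=0$ for a pause, then $\Phi(d)\ge\Phi(p)$ by construction. Smoothness bounds $\Phi(d)$ from above by the decrease of an objective, and optimality of the proposal bounds $\Phi(p)$ from below in terms of $\Psi^2$. Thus the proposal controls every round, whether or not it is executed. Our contributions are the following:

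- We prove equation 1 under its original assumptions from a single one-round inequality. The comparison $\Phi(d)\ge\Phi(p)$ replaces the second descent estimate, the stationarity certificate, its auxiliary problem, and the reconciliation of constants.
- The same proof gives the stronger bound $8\Delta_0/(\eta T)+10r^2+\gamma$ for all $\eta\le2\kappa/L$. Anonymous (2026) obtained these constants only for runs that accept every proposal.
- We derive the expected bound for stochastic reports (Theorem 4.2 of that paper) from the same comparison, reducing its error coefficient from order $\kappa^{-2}$ to order $\kappa^{-1}$.

We assume no lemma of the original paper. Its strongly convex results concern runs without pauses, and we do not revisit them.

## 2 Related Work

**Convergence of multi-objective descent.** With exact gradients and $\kappa=1/2$, our function $\Phi$ is, up to signs, the steepest-descent model of Fliege & Svaiter (2000). Obtaining a non-convex rate by telescoping one objective is standard (Fliege et al., 2019). Chen (2026) gives a short analysis of stochastic MGDA that bounds $\Psi$ by the norm of the computed direction plus the realized gradient error; we apply that step to the proposal. Hu et al. (2026) unify many aggregation rules through an alignment condition on the executed direction. They bound $\Psi$ by the length of that direction, which is not possible in a paused round.

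**Comparison with a reference step.** Trust-region analysis admits any step whose model decrease is at least that of the Cauchy point (Conn et al., 2000). Berkemeier & Peitz (2021) use a sufficient-decrease condition of this kind for several objectives. We borrow this principle. Our observation is that CR-MGDA already obeys it, with the proposal as the reference step and the recovery objective as the model.

**Inexact gradients and Byzantine robustness.** Peitz & Dellnitz (2018) give conditions for common descent under bounded gradient errors. The triangle-inequality argument for the robustness of the geometric median is well known (Minsker, 2015; Hsu & Sabato, 2016; Cohen et al., 2016). The closest work is Anonymous (2026), which contains the only earlier proof of equation 1 that we know. The algorithm, its error radii, the margin estimate for the proposal, and the elimination of the auxiliary recovery variables all come from that paper, and we reprove what we use. That paper compares the recovery value with the unregularized MGDA point, and only in paused rounds. Comparing with the proposal in every round is what shortens the proof.

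## 3 CR-MGDA and Its Penalized Margin

We recall the setting and algorithm of Anonymous (2026) and state the comparison lemma. The proofs for this section are in Appendix A.

### 3.1 Problem Formulation

Each task $s\in[S]$ is served by a set $\mathcal R_s$ of clients, with weights $\alpha_{s,i}\ge0$ that sum to one. Let $\mathcal H_s\subseteq\mathcal R_s$ be its honest clients, with differentiable losses $f_{s,i}:\mathbb R^n\to\mathbb R$. The honest weight, honest objective, and Pareto-stationarity gap are

$$\alpha_s:=\sum_{i\in\mathcal H_s}\alpha_{s,i},\qquad f_s:=\frac1{\alpha_s}\sum_{i\in\mathcal H_s}\alpha_{s,i}f_{s,i},\qquad\Psi(x):=\min_{\lambda\in\Delta_S}\Big\|\sum_s\lambda_s\nabla f_s(x)\Big\|,$$

where $\Delta_S$ is the probability simplex. In round $t$, an honest client reports $u^t_{s,i}=\nabla f_{s,i}(x^t)$. All other reports are arbitrary.

**Assumption 3.1 (Honest majority).** *Each task has $\alpha_s>1/2$.*

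**Assumption 3.2 (Smoothness and lower bounds).** *Each $\nabla f_s$ is $L$-Lipschitz, and $f_s\ge f_s^{\inf}>-\infty$.*

**Assumption 3.3 (Heterogeneity).** *There are constants $\zeta_s$ with $\|\nabla f_{s,i}(x)-\nabla f_s(x)\|\le\zeta_s$ for all $x$ and all $i\in\mathcal H_s$.*

We write $\Delta_0:=\max_s[f_s(x^0)-f_s^{\inf}]$. Smoothness enters only through the usual inequality

$$\frac{f_s(x)-f_s(x-\eta d)}{\eta}\ge\langle\nabla f_s(x),d\rangle-\frac{L\eta}{2}\|d\|^2.\tag{2}$$

### 3.2 One Round of CR-MGDA

We fix a round and omit its index.

**Aggregation.** For each task, the server computes a point $\hat g_s$ that minimizes $y\mapsto\sum_{i\in\mathcal R_s}\alpha_{s,i}\|y-u_{s,i}\|$ up to an additive error $\epsilon\ge0$. It then forms $\widehat G=[\hat g_1,\dots,\hat g_S]$.

**Lemma 3.4 (Geometric median).** *Let the weights $w_i\ge0$ sum to one, and let the indices in $I$ have total weight $\alpha$. If $y$ minimizes $\sum_iw_i\|y-u_i\|$ up to $\epsilon$, then every point $z$ satisfies*

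$$(2\alpha-1)\|y-z\|\le2\sum_{i\in I}w_i\|u_i-z\|+\epsilon.$$

Under Assumptions 3.1 and 3.3, the choice $I=\mathcal H_s$ and $z=\nabla f_s(x)$ gives the radii used by the algorithm:

$$\|\hat g_s-\nabla f_s(x)\|\le r_s:=\frac{2\alpha_s\zeta_s+\epsilon}{2\alpha_s-1},\qquad r:=\max_sr_s.\tag{3}$$

**Proposal.** For a fixed $\gamma\ge0$, the server computes

$$\lambda^{\rm p}\in\arg\min_{\lambda\in\Delta_S}\Big\{\|\widehat G\lambda\|^2+\frac\gamma2\|\lambda\|^2\Big\},\qquad p=\widehat G\lambda^{\rm p}.\tag{4}$$

If $\langle\hat g_s,p\rangle>r_s\|p\|$ for all $s$, it sets $d=p$.

**Recovery or pause.** Otherwise it solves

$$\max_{\lambda\in\Delta_S,\,q,\,m}\ m-\kappa q^2\quad\text{s.t.}\quad\|\widehat G\lambda\|\le q,\qquad m+r_sq\le\langle\hat g_s,\widehat G\lambda\rangle\quad\forall s.\tag{5}$$

If the optimal value is positive, it sets $d=\widehat G\lambda$ for an optimal $\lambda$. If not, it pauses, which we record as $d=0$. The next iterate is always $x-\eta d$.

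**Comparison.** Define the *penalized margin*

$$\Phi(v):=\min_s\big\{\langle\hat g_s,v\rangle-r_s\|v\|\big\}-\kappa\|v\|^2.$$

**Lemma 3.5 (Comparison with the proposal).** *For any vectors $\hat g_s$, any radii $r_s\in[0,r]$, and any $\kappa\in[0,1/2]$,*

$$\Phi(d)\ \ge\ \Phi(p)\ \ge\ \tfrac14\|p\|^2-r^2-\gamma/8.$$

The first inequality holds because a round that rejects $p$ maximizes $\Phi$ over a set containing $p$. The lemma involves only quantities computed by the server, so it remains true when the radii fail to cover the errors.

### 3.3 Stochastic Reports

This subsection is needed only for Theorem 4.2. Each honest client now draws $B$ sample gradients per task and round.

**Assumption 3.6 (Sampling).** *Given the history before round $t$, the $B$ sample gradients of client $i\in\mathcal H_s$ for task $s$ are independent. Each has mean $\nabla f_{s,i}(x^t)$ and mean-square deviation at most $\sigma^2$.*

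The client averages each of $K_{s,t}$ disjoint blocks of size $b_{s,t}=\lfloor B/K_{s,t}\rfloor$ and reports a geometric median of the block averages. The counts $1\le K_{s,t}\le B$ are deterministic. The server runs the round of Section 3.2 on these reports, with $r_s$ replaced by

$$r^{\rm hp}_{s,t}:=\frac{2\alpha_s\big(\zeta_s+11\sqrt5\,\sigma/(6\sqrt{b_{s,t}})\big)+\epsilon}{2\alpha_s-1}.$$

As in Anonymous (2026), the error is measured by

$$R_{s,t}^2:=\frac{8\alpha_s^2\big(\zeta_s+2\sigma/\sqrt{b_{s,t}}\big)^2+2\epsilon^2}{(2\alpha_s-1)^2},\qquad R_{\rm ms}^2:=\max_{t<T}\sum_sR_{s,t}^2.$$

**Lemma 3.7 (Mean-square error).** *Under Assumptions 3.1, 3.3, and 3.6,*

$$\mathbb E\|\hat g_s^t-\nabla f_s(x^t)\|^2\le R_{s,t}^2\qquad\text{and}\qquad(r^{\rm hp}_{s,t})^2\le3R_{s,t}^2.$$

Both estimates appear in Anonymous (2026). We obtain the first by applying Lemma 3.4 twice.

## 4 Convergence Analysis

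Both theorems follow by combining Lemma 3.5 with equation 2. The proofs are in Appendix B.

**Full-gradient reports.** Here the radii cover the errors, so $\eta\Phi(d)$ is a lower bound on the decrease of every honest objective.

**Theorem 4.1 (Non-convex convergence).** *Let Assumptions 3.1–3.3 hold, and let $\kappa\in(0,1/2]$ and $0<\eta\le2\kappa/L$. For every $T\ge1$, the iterates of CR-MGDA, including paused rounds, satisfy*

$$\frac1T\sum_{t=0}^{T-1}\Psi(x^t)^2\le\frac{8\Delta_0}{\eta T}+10r^2+\gamma.\tag{6}$$

*In particular, equation 1 holds.*

The two bounds coincide at $\kappa=1/2$. As $\kappa$ decreases, the residual in equation 1 grows like $1/\kappa$, while the residual in equation 6 stays fixed. The original proof loses this factor because, for a recovered direction, it uses only that the recovery value is positive. Lemma 3.5 uses that this value is at least $\Phi(p)$. The parameter $\kappa$ still limits the step size: at the largest step size each theorem allows, the leading term improves from $4L\Delta_0/(\kappa^2T)$ to $4L\Delta_0/(\kappa T)$.

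**Stochastic reports.** An error may now exceed its radius. We use half of the quadratic penalty to absorb it.

**Theorem 4.2 (Expected non-convex convergence).** *Let Assumptions 3.1–3.3 and 3.6 hold, and let $\kappa\in(0,1/2]$ and $0<\eta\le\kappa/L$. With the reports and radii of Section 3.3,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E[\Psi(x^t)^2]\le\frac{8\Delta_0}{\eta T}+\Big(26+\frac4\kappa\Big)R_{\rm ms}^2+\gamma.\tag{7}$$

This implies Theorem 4.2 of Anonymous (2026), whose right-hand side is

$$\frac{8\Delta_0}{\eta\kappa T}+\Big(\frac8{\kappa^2}+2+\frac6{(1-\kappa)^2}\Big)R_{\rm ms}^2+\frac\gamma\kappa,$$

because $8/\kappa^2\ge16/\kappa\ge24+4/\kappa$ for $\kappa\le1/2$.

## 5 Conclusion

The three outcomes of a CR-MGDA round share one property: none has a smaller penalized margin than the proposal. This reduces the convergence analysis of the whole method to an estimate for the proposal, and it removes a factor of $1/\kappa$ from the main bound. The proofs use nothing else about the executed direction, so they apply to any other recovery rule that ensures $\Phi(d)\ge\Phi(p)$.

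## A Proofs for Section 3

The complete proof of the main theorem consists of A.1, A.2, and B.1.

### A.1 Proof of Lemma 3.4

*Proof.* By the triangle inequality, $\|y-u_i\|-\|z-u_i\|$ is at least $\|y-z\|-2\|u_i-z\|$, and also at least $-\|y-z\|$. Using the first bound for $i\in I$ and the second for $i\notin I$,

$$\epsilon\ge\sum_iw_i\big(\|y-u_i\|-\|z-u_i\|\big)\ge(2\alpha-1)\|y-z\|-2\sum_{i\in I}w_i\|u_i-z\|.\qquad\square$$

### A.2 Proof of Lemma 3.5

*Proof. First inequality.* Fix $\lambda$ in equation 5. Since $r_s,\kappa\ge0$, it is optimal to take $q=\|\widehat G\lambda\|$ and $m$ as large as the constraints allow, which gives the value $\Phi(\widehat G\lambda)$. Recovery therefore maximizes $\Phi$ over $C:=\operatorname{conv}\{\hat g_1,\dots,\hat g_S\}$. The algorithm replaces the maximizer by $0$ exactly when its value is at most $0=\Phi(0)$. Hence either $d=p$, or $d$ maximizes $\Phi$ over $C\cup\{0\}$. As $p\in C$, we have $\Phi(d)\ge\Phi(p)$.

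*Second inequality.* At $\lambda=\lambda^{\rm p}$, the derivative of the objective in equation 4 toward the $s$-th vertex of the simplex is nonnegative:

$$2\langle p,\hat g_s-p\rangle+\gamma\big(\lambda_s-\|\lambda\|^2\big)\ge0.$$

Since $\lambda_s-\|\lambda\|^2\le\lambda_s-\lambda_s^2\le1/4$, this gives $\langle\hat g_s,p\rangle\ge\|p\|^2-\gamma/8$ for every $s$. With $\kappa\le1/2$ and $r\|p\|\le\frac14\|p\|^2+r^2$, we conclude that

$$\Phi(p)\ge\tfrac12\|p\|^2-r\|p\|-\gamma/8\ge\tfrac14\|p\|^2-r^2-\gamma/8.\qquad\square$$

### A.3 Proof of Lemma 3.7

*Proof.* Write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$, $b:=b_{s,t}$, and $a:=2\alpha_s(\zeta_s+2\sigma/\sqrt b)$. Then $(2\alpha_s-1)^2R_{s,t}^2=2(a^2+\epsilon^2)$.

*Mean-square bound.* By Assumption 3.6, each block average of an honest client $i$ is within $\sigma/\sqrt b$ of $\nabla f_{s,i}(x^t)$ in $L^2$. Apply Lemma 3.4 to the block averages with $\alpha=1$ and $\epsilon=0$. The triangle inequality in $L^2$ then gives $\|u^t_{s,i}-\nabla f_{s,i}(x^t)\|_{L^2}\le2\sigma/\sqrt b$. By Assumption 3.3,

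$$\|u^t_{s,i}-\nabla f_s(x^t)\|_{L^2}\le\zeta_s+2\sigma/\sqrt b.$$

Applying Lemma 3.4 in the same way at the server, with $I=\mathcal H_s$, gives

$$(2\alpha_s-1)\|\hat g_s^t-\nabla f_s(x^t)\|_{L^2}\le a+\epsilon\le\sqrt{2(a^2+\epsilon^2)}=(2\alpha_s-1)R_{s,t}.$$

*Radius bound.* Let $c:=11\sqrt5/12$, so that $1\le c^2\le5$. By Cauchy–Schwarz,

$$(2\alpha_s-1)^2(r^{\rm hp}_{s,t})^2\le(ca+\epsilon)^2\le(c^2+1)(a^2+\epsilon^2)\le3(2\alpha_s-1)^2R_{s,t}^2.\qquad\square$$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1: Full-Gradient Reports

*Proof.* Fix a task $s$, and consider round $t$ with proposal $p$ and executed direction $d$. Equations 2 and 3, together with $L\eta/2\le\kappa$, give

$$\frac{f_s(x^t)-f_s(x^{t+1})}{\eta}\ge\langle\hat g_s,d\rangle-r_s\|d\|-\kappa\|d\|^2\ge\Phi(d).$$

Taking $\lambda=\lambda^{\rm p}$ in the definition of $\Psi$ and using equation 3 gives $\Psi(x^t)\le\|p\|+r$. Hence, by Lemma 3.5,

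$$\Psi(x^t)^2\le2\|p\|^2+2r^2\le8\Phi(d)+10r^2+\gamma\le\frac8\eta\big(f_s(x^t)-f_s(x^{t+1})\big)+10r^2+\gamma.$$

Averaging over $t<T$ and using $f_s(x^0)-f_s(x^T)\le\Delta_0$ proves equation 6. Equation 1 follows term by term from $1/\kappa\ge2$. $\square$

### B.2 Proof of Theorem 4.2: Stochastic Reports

*Proof.* Fix a sample path and a task $s$. Let $e_t:=\max_j\|\hat g_j^t-\nabla f_j(x^t)\|$ and $\rho_t:=\max_jr^{\rm hp}_{j,t}$. In round $t$, the definition of $\Phi$ gives $\langle\hat g_s,d\rangle\ge\Phi(d)+\kappa\|d\|^2$. Since $L\eta\le\kappa$, equation 2 yields

$$\frac{f_s(x^t)-f_s(x^{t+1})}{\eta}\ge\Phi(d)+\frac\kappa2\|d\|^2-e_t\|d\|\ge\Phi(d)-\frac{e_t^2}{2\kappa}.$$

As before, $\Psi(x^t)\le\|p\|+e_t$. Lemma 3.5 with $r=\rho_t$ therefore gives

$$\Psi(x^t)^2\le8\Phi(d)+8\rho_t^2+2e_t^2+\gamma\le\frac8\eta\big(f_s(x^t)-f_s(x^{t+1})\big)+8\rho_t^2+\Big(2+\frac4\kappa\Big)e_t^2+\gamma.$$

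Average over $t<T$ and bound the telescoping sum by $\Delta_0$. By Lemma 3.7, $\rho_t^2\le3R_{\rm ms}^2$ and $\mathbb E[e_t^2]\le\sum_jR_{j,t}^2\le R_{\rm ms}^2$. Taking expectations proves equation 7. $\square$
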